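# Jackknife Inference with Many Clustered Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressors are usually correlated within clusters, and they may be as numerous as the clusters. Let $\rho<1$ be the largest share of the variation in any combination of regressors that comes from cluster-level components. We show that the upward bias of the cluster jackknife is governed by the sharp constant $b(\rho)=\{(1-\rho)^{-1/2}-1\}/2$, which does not involve the number of regressors. For one-way clustering, we prove a finite-sample bound without a model for the cluster-level components. It contains a remainder that vanishes when no cluster dominates, and a factor that equals one for spherical disturbances. For two-way clustering, with or without fixed effects, we derive the limits of the conventional, Bell–McCaffrey, and jackknife estimators in a cluster factor model, letting the effective number of clustered regressors be any bounded multiple of the number of clusters. If the factors have proportional covariance matrices, the jackknife lies asymptotically between $1$ and $1+b(\rho)$ times the true variance. If the disturbances are also strongly clustered, tests based on the other two estimators have asymptotic size close to one when the multiple is large. These results confirm, within the factor model, a conjecture of MacKinnon, Nielsen, and Webb (2024).

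## 1 Introduction

Most theory for cluster-robust variance estimators (CRVEs) holds the number of regressors fixed as the number of clusters grows. For the two-way CRVE of Cameron, Gelbach, and Miller (2011), examples are Davezies, D'Haultfœuille, and Guyonvarch (2025) and Yap (2025). Yet a regression with thousands of observations may well have thirty clusters and thirty controls, most of them correlated within clusters.

MacKinnon, Nielsen, and Webb (2024), hereafter MNW, extend the cluster jackknife to two-way clustering. Their Section 5.3 reports a striking pattern. Adding cluster-correlated regressors makes conventional tests over-reject more and more, but it barely affects jackknife tests. Adding regressors without such correlation affects neither. They conjecture that clustered regressors absorb the cluster-level part of the disturbances. Their consistency theorem cannot settle this, because it has a fixed number of regressors and no cluster fixed effects.

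Existing results explain why the jackknife is safe, but not why it is accurate. Efron and Stein (1981) and Hansen (2025) show that it is not biased downward, and Cattaneo, Jansson, and Newey (2018) show that it is conservative with many covariates. El Karoui and Purdom (2018) find that, with $p$ Gaussian regressors and $N$ independent observations, it overstates the variance by the factor $1/(1-p/N)$. Applied to $G$ cluster means, this suggests a bias that explodes as $p$ approaches $G$. We show that any within-cluster variation in the regressors prevents the explosion, and we find the worst case exactly.

Other work on many regressors with clustering includes D'Adamo (2019), Kolesár, Min, Wang, and Zhang (2026), Chen (2026), and, for multiway clustering, the preprint arXiv:2612.28905. Our question is how the estimators already in use behave when clusters are large and the regressors load on cluster-level shocks. To our knowledge, neither the bound nor the two-way limits below have been obtained before.

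The key step is that OLS then behaves like a ridge regression with one observation per cluster factor, where the within-cluster variation supplies the penalty. That noise in regressors acts as a ridge penalty is an old idea (Bishop, 1995). Clarté et al. (2024) study the jackknife for ridge regression with i.i.d. Gaussian covariates. Our random-matrix lemma uses the leave-one-out method of Silverstein and Bai (1995), and its fixed-point equations are those of Wagner et al. (2012).

Section 2 defines the estimators. Section 3 proves the finite-sample bound for one-way clustering. It also shows that two-way jackknife tests are asymptotically valid under leverage conditions, when the disturbances are built from independent row, column, and intersection shocks. Section 4 introduces the factor model, derives the limits of all three CRVEs, and obtains the sharp two-way bound. Section 5 evaluates the formulas for the design used by MNW, and Section 6 concludes. Proofs are in the appendices.

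## 2 Cluster-Robust Variance Estimation with Many Regressors

The model is
$$
y=X\beta+D\gamma+u,\qquad \mathrm E(u\mid X)=0,\qquad \operatorname{Var}(u\mid X)=\Omega. \tag{1}
$$
There are $N$ observations, $G$ row clusters of sizes $N_g$, and $H$ column clusters of sizes $N_h$. The intersections have sizes $N_{gh}$, which may be zero. The matrix $X$ has $p$ columns, and $D$ holds a constant or fixed effects for one or both dimensions. The parameter of interest is $\theta=a^\top\beta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Let $P_D$ project onto the columns of $D$, and define
$$
M_D=I-P_D,\quad \ddot X=M_DX,\quad S=\ddot X^\top\ddot X,\quad w=\ddot XS^{-1}a,\quad M=M_D-\ddot XS^{-1}\ddot X^\top .
$$
The OLS error is $\hat\theta-\theta=w^\top u$, its conditional variance is $V=w^\top\Omega w$, and the residuals are $\hat u=Mu$.

The letter $v$ denotes a cluster in either dimension, $i$ a non-empty intersection, and $j$ either of these. Let $\Pi_j$ project onto the vectors that are supported on $j$ and that sum to zero if $j$ has its own fixed effect. Then $w_j=\Pi_jw$ is the restriction of $w$ to $j$. Regard $M_j=\Pi_jM\Pi_j$ as an operator on the range of $\Pi_j$. For rows, columns, and intersections, labelled $J=G,H,I$, define
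$$
\hat V_{J,\ell}=\sum_{j\in J}\big(w_j^\top M_j^{-(\ell-1)/2}\,\Pi_j\hat u\big)^2,\qquad \ell=1,2,3. \tag{2}
$$
The case $\ell=1$ is the conventional estimator CV$_1$, and $\ell=2$ is the estimator CV$_2$ of Bell and McCaffrey (2002). The case $\ell=3$ is the jackknife CV$_3$. Indeed, omitting $j$ is the same as adding a basis for the range of $\Pi_j$ to the regressors, so the term in parentheses is then $\hat\theta-\hat\theta^{(j)}$. We leave out the customary scalar factors, which tend to one in Section 4.

The three-term estimator and the max-se estimator of MNW are
$$
\hat V_\ell=\hat V_{G,\ell}+\hat V_{H,\ell}-\hat V_{I,\ell},\qquad 
\hat V_\ell^{\max}=\max\{\hat V_\ell,\hat V_{G,\ell},\hat V_{H,\ell}\}.
$$

## 3 Properties of the Cluster Jackknife

### 3.1 A Finite-Sample Bound

In this subsection there is one clustering dimension. The matrix $D$ is either empty or holds fixed effects for the $G$ clusters, and all other regressors belong to $X$. Thus $S=\sum_gS_g$, with $S_g=\ddot X_g^\top\ddot X_g$.

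**Assumption 1.** There are a $\sigma$-field $\mathcal F$, constants $\lambda\ge0$ and $\epsilon\in(0,1)$, and positive semidefinite matrices with $S_g=B_g+Y_g$, such that:

- (a) The $B_g$ are $\mathcal F$-measurable, and $B=\sum_gB_g$ is positive definite.
- (b) Given $\mathcal F$, the $Y_g$ are independent, with means $\bar Y_g$.
- (c) $\sum_g\bar Y_g\preceq\lambda B$, and for every $g$, $B_g\preceq\epsilon B$ and $\bar Y_g\preceq\epsilon\lambda B$.

The number $\rho=\lambda/(1+\lambda)$ bounds the share of the regressors' variation that is random at the cluster level, and $\epsilon$ bounds the share of any one cluster. For example, i.i.d. clusters with $S_g\succeq(1-\rho)\mathrm ES_g$ satisfy the assumption with $\epsilon=1/G$.

Alternatively, $B$ may be the within-cluster sum of squares and $Y_g$ the contribution of the mean of cluster $g$. This second choice excludes regressors that are constant within clusters, including an intercept. Nothing further is assumed about $p$ or about the distribution of the $Y_g$.

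Define
$$
b(\rho)=\frac12\Big(\frac1{\sqrt{1-\rho}}-1\Big)=\frac{\sqrt{1+\lambda}-1}{2}. \tag{3}
$$
Let $\mu=\operatorname{Var}(\hat\theta)/\mathrm E|w|^2$, which is the design effect of Moulton (1986) when the disturbances have unit variance.

**Theorem 1.** *Let Assumption 1 hold. Suppose that $\Omega$ is block diagonal by cluster, that $\|\Omega\|\le\bar\mu$ for a constant $\bar\mu$, and that $0<\mu<\infty$.*

*(i) The one-way jackknife satisfies*
$$
1\le\frac{\mathrm E\hat V_{G,3}}{\operatorname{Var}(\hat\theta)}\le 1+\frac{\bar\mu}{\mu}\cdot\frac{\big(\sqrt{b(\rho)}+(1+\sqrt\lambda)\sqrt\epsilon\,\big)^2}{1-\epsilon}.
$$

*(ii) For every $\rho\in(0,1)$, there is a sequence of designs with $\Omega=I$ and $\epsilon\to0$ along which the ratio tends to $1+b(\rho)$.*

The proof is in Appendix A. The lower bound is due to Hansen (2025), and the upper bound is its counterpart. With spherical disturbances and small $\epsilon$, the relative bias is at most about $0.08$ when $\rho=0.25$ and $0.21$ when $\rho=0.5$, however many regressors there are. With clustered disturbances, $\bar\mu/\mu$ can be large. Section 4 shows that, in a factor model, this factor can be reduced and often removed.

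### 3.2 Validity with Two-Way Clustering

From now on, limits are taken along a sequence of models in which everything may vary. Any vector in the span of $D$ may be added to $u$ without affecting the results.

**Assumption 2.** We have $u=L\zeta$, where $L=[L_G\;L_H\;L_I]$ is a function of $X$. Each column of $L_G$, $L_H$, or $L_I$ is supported on one row, column, or intersection, respectively. Given $X$, the elements of $\zeta$ are independent, with mean zero, variance one, and uniformly bounded fourth moments. Moreover,

- (a) $\max_i\|\Pi_i[L_G\;L_H]\|=o_P(\|L\|)$;
- (b) $\|L\|^2|w|^2=O_P(V)$.

**Assumption 3.**

- (a) $\max_v\|M_v^{-1}\|=O_P(1)$;
- (b) $\max_i\|\Pi_i-M_i\|=o_P(1)$;
- (c) $\max_v|w_v|/|w|=o_P(1)$.

Assumption 2 allows conditional heteroskedasticity. Part (a) says that a row or column shock is spread over many intersections. Part (b) says that the variance of $\hat\theta$ has the largest order that the disturbances permit. Assumption 3 requires the leverage of intersections and the partial leverage of clusters to vanish. The total leverage of a cluster, apart from its own fixed effect, need only stay away from one.

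**Theorem 2.** *Under Assumptions 2 and 3, the following hold.*

*(i) $(\hat\theta-\theta)/\sqrt V\overset d\to\mathrm N(0,1)$, and $\hat V_{J,\ell}=\mathrm E(\hat V_{J,\ell}\mid X)+o_P(V)$ for all $J$ and $\ell$.*

*(ii) $\hat V_3\ge V+o_P(V)$ and $\hat V_3^{\max}=\hat V_3+o_P(V)$. Hence $t$-tests based on either estimator have asymptotic rejection probability no greater than the nominal level.*

The proof is in Appendix B. The theorem needs no model for the regressors, but it does not say how conservative the tests are.

## 4 Many Clustered Regressors

### 4.1 A Factor Model

**Assumption 4.** After a nonsingular change of coordinates in $\beta$ and a rescaling of $a$, we have $|a|=1$ and
$$
X=D\Xi+FZ+W,
$$
where $\Xi$ is arbitrary. For constants $m$ and $c_0$, the following hold.

- (a) $\max_{g,h}N_{gh}/\min\{N_g,N_h\}\to0$ and $(p+G+H)\max_{g,h}N_{gh}/N\to0$. With two-way fixed effects, the second largest singular value $\varsigma$ of the matrix $(N_{gh}/\sqrt{N_gN_h})$ is bounded away from one.
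- (b) The $N\times K$ loading matrix $F$ is nonrandom. Each column belongs to one cluster $v$ and lies in the range of $\Pi_v$. Each cluster has at most $m$ columns, which are orthonormal. Also, $\max_i\|\Pi_iF\|\to0$.
- (c) The rows of $Z$ are $z_k^\top$, with $z_k=C_k^{1/2}\xi_k$. The elements of all the $\xi_k$ are independent and symmetric, with variance one and sub-Gaussian norm at most $c_0$. The nonrandom matrices $C_k$ satisfy $\operatorname{tr}C_k\le c_0$. Also, $\|C_k\|\le c_0/G$ for row factors and $\|C_k\|\le c_0/H$ for column factors.
- (d) The matrix $W$ is independent of $Z$, with $\mathrm EW=0$ and $\mathrm EW^\top W=I$. Its blocks for different intersections are independent, and each row has sub-Gaussian norm at most $c_0/\sqrt N$.

Here $FZ$ is the cluster-level variation that the fixed effects do not absorb. The researcher need not know $F$. The matrix $W$ holds the variation at the level of observations or intersections, and every regressor must have some. Let
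$$
\lambda=\Big\|\sum_kC_k\Big\|,\qquad \rho=\frac{\lambda}{1+\lambda}.
$$
Then $\rho$ is the largest share of $FZ$ in the variance of any combination of the columns of $FZ+W$.

The number $\operatorname{tr}C_k$ is the effective number of clustered regressors per factor. If all regressors and all factors are alike, it equals $\lambda p/K$. Since $c_0$ is arbitrary, $p$ may be any fixed multiple of the number of clusters. Part (a) permits unequal sizes and many empty intersections, and it implies $G,H\to\infty$.

**Assumption 5.** We have $u=F\operatorname{diag}(\psi)^{1/2}\zeta_1+\sigma\zeta_2$, where $\zeta=(\zeta_1^\top,\zeta_2^\top)^\top$ is as in Assumption 2. The numbers $\psi_k$ and $\sigma^2$ are nonrandom and lie in $[0,1]$. The quantity $\bar V$ in (6) below is bounded away from zero.

The upper bound of one is a normalization. Factors with $C_k=0$ enter only the disturbances, and $\psi=0$ gives spherical disturbances. Because the columns of $F$ have unit length, a fixed positive intra-cluster correlation in large clusters corresponds to $\sigma^2\to0$. We call this case *strong clustering*.

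### 4.2 Limits of the Variance Estimators

Let $s_1,\dots,s_K\in(0,1]$ be the unique solution of
$$
s_k=\frac1{1+q_k},\qquad q_k=\operatorname{tr}(C_k\bar R),\qquad \bar R=\Big(I+\sum_ls_lC_l\Big)^{-1}. \tag{4}
$$
The number $s_k$ is the limiting fraction of a cluster's own shock that survives in its residuals. Define a $K\times K$ matrix $T$ and three $K$-vectors by
$$
T_{kl}=s_l^2\operatorname{tr}(C_k\bar RC_l\bar R),\quad \alpha_k=s_k^2\,a^\top\bar RC_k\bar Ra,\quad \pi^\top=\alpha^\top(I-T)^{-1},\quad \tilde\psi=(I-T)^{-1}\psi. \tag{5}
$$
Lemma C.1 shows that these are well defined. Finally, let
$$
\bar V_{I,\ell}=\sigma^2a^\top\bar Ra,\qquad \bar V=\sigma^2a^\top\bar Ra+\pi^\top\psi, \tag{6}
$$
$$
\bar V_{G,\ell}=\sigma^2a^\top\bar Ra+\sum_{\text{row factors }k}\pi_k\big\{s_k^{3-\ell}\tilde\psi_k+\sigma^2(s_k^{2-\ell}-1)\big\}, \tag{7}
$$
and define $\bar V_{H,\ell}$ in the same way from the column factors. Put
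$$
\phi_\ell=(\bar V_{G,\ell}+\bar V_{H,\ell}-\bar V_{I,\ell})/\bar V.
$$

**Theorem 3.** *Under Assumptions 4 and 5, the following hold.*

*(i) Assumptions 2 and 3 are satisfied, and $V-\bar V\overset P\to0$.*

*(ii) $\hat V_{J,\ell}-\bar V_{J,\ell}\overset P\to0$ for all $J$ and $\ell$. In particular, $\hat V_\ell/V-\phi_\ell\overset P\to0$.*

The proof is in Appendix C. If $\phi_\ell\to\phi>0$, the $t$-statistic based on $\hat V_\ell$ is therefore asymptotically $\mathrm N(0,1/\phi)$. A two-sided test with critical value $z$ rejects a true hypothesis with limiting probability $2\Phi(-z\sqrt\phi)$. Under strong clustering, the intersection term vanishes, so the two-term, three-term, and max-se versions of each estimator have the same limit.

### 4.3 Accuracy of the Jackknife and Failure of Its Competitors

Define
$$
\Lambda=\sigma^2\bar R+\bar R\Big(\sum_ks_k^2\tilde\psi_kC_k\Big)\bar R,\qquad d(x)=\frac{x^\top\Lambda x}{x^\top\bar Rx},\qquad \bar d=\max_{x\ne0}d(x).
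$$
Then $\bar V=a^\top\Lambda a$. Up to a common scale factor, $d(x)$ is the limiting design effect for $x^\top\hat\beta$.

**Theorem 4.** *Under Assumptions 4 and 5, the following hold.*

*(i) $1\le\phi_3\le1+b(\rho)\,\bar d/d(a)$.*

*(ii) If the $C_k$ are all proportional to one matrix, then $\phi_3\le1+b(\rho)$ for every $\psi$ and $\sigma^2$.*

*(iii) Let $\kappa_*=\min\{\operatorname{tr}C_k:C_k\neq0\}$. Under strong clustering,*
$$
\phi_\ell\le\Big(\frac{1+\lambda}{1+\lambda+\kappa_*}\Big)^{3-\ell}\phi_3+o(1),\qquad \ell=1,2.
$$

*(iv) If $\max_k\operatorname{tr}C_k\to0$, then $\phi_\ell\to1$ for $\ell=1,2,3$.*

*(v) Suppose that $C_k=\lambda I/K$ for all $k$, with $\lambda>0$. Put $\kappa=p/K$, and let $s\in(0,1)$ solve $(1-s)(1+\lambda s)=\kappa\lambda s$. Then*
$$
\phi_3=\frac1{1-(1-s)^2/\kappa}.
$$
*This equals $1+b(\rho)$ at $\kappa=1/\rho$. For fixed $\rho$, it tends to one both as $\kappa\to0$ and as $\kappa\to\infty$. Under strong clustering, $\phi_\ell=s^{3-\ell}\phi_3+o(1)$.*

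The proof is in Appendix D. Parts (ii) and (v) show that the constant of Theorem 1 is also the exact worst case under two-way clustering with proportional factor covariances. Proportionality allows unequal cluster sizes, different strengths of row and column clustering, and regressors that are clustered to different degrees. Without it, part (i) gives the same constant for spherical disturbances, and for the combination of coefficients with the largest design effect.

Parts (ii) and (iii) together show how the other estimators fail. For fixed $\rho$, the ratio $\phi_1$ is at most of order $\kappa_*^{-2}$, and $\phi_2$ is at most of order $\kappa_*^{-1}$. The asymptotic size of both tests therefore approaches one as $\kappa_*$ grows, even though $p/N\to0$. The Bell–McCaffrey adjustment only slows the collapse.

The mechanism is the one that MNW conjectured. The regressors remove a fraction $1-s_k$ of each cluster shock from the residuals. The jackknife restores it, at the cost of adding estimation noise from the other clusters, and $b(\rho)$ bounds that noise.

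The formulas also account for their second finding. Suppose that we add regressors with no cluster component, uncorrelated with the existing ones. This only pads each $C_k$ with zeros, so (4)–(7) are unchanged as long as Assumption 4 continues to hold.

## 5 A Numerical Illustration

In the baseline design of MNW, each cluster has one factor for its odd-numbered observations and one for its even-numbered ones. Row and column factors each account for $0.2$ of the variance of every regressor, and the disturbances are strongly clustered.

Two-way fixed effects absorb half of each cluster component, so that $\rho=0.2/0.8=0.25$, and every $C_k$ is proportional to $I$. Let $G,H\to\infty$ with $p=O(\min\{G,H\})$, keeping the sizes of the clusters in each dimension within a fixed ratio. By Theorem 4(ii), a nominal 5% jackknife test then has limiting size between 4.1% and 5%. Without fixed effects, $\rho=0.4$, and the lower end is 3.5%.

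Table 1 evaluates Theorem 4(v) for the design with fixed effects, $G=H$, and equal cluster sizes. The entries are limits, not simulation results.

**Table 1.** Limiting variance ratios and sizes of nominal 5% tests, $\rho=0.25$

| $p/(G+H)$ | $\phi_1$ | $\phi_2$ | $\phi_3$ | Size, CV$_1$ | Size, CV$_2$ | Size, CV$_3$ |
|---|---|---|---|---|---|---|
| 0.25 | 0.897 | 0.954 | 1.014 | 0.063 | 0.056 | 0.048 |
| 1 | 0.655 | 0.827 | 1.046 | 0.113 | 0.075 | 0.045 |
| 2 | 0.445 | 0.689 | 1.067 | 0.191 | 0.104 | 0.043 |
| 4 | 0.232 | 0.500 | 1.077 | 0.345 | 0.166 | 0.042 |
| 10 | 0.064 | 0.260 | 1.060 | 0.621 | 0.318 | 0.044 |
| 50 | 0.003 | 0.059 | 1.018 | 0.909 | 0.635 | 0.048 |

The simulations of MNW have $p<G+H$. Over that range, the table shows the pattern that they report: CV$_1$ deteriorates quickly, while CV$_3$ becomes slightly conservative. The table also predicts that the jackknife returns to nominal size once $p/(G+H)$ is well beyond four.

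## 6 Conclusions

With large clusters, what matters for cluster-robust inference is the effective number of clustered regressors relative to the number of clusters. In the factor model with proportional covariances and strong clustering, CV$_1$ and CV$_2$ collapse as this ratio grows. The jackknife stays between one and $\tfrac12\{1+(1-\rho)^{-1/2}\}$ times the true variance. The same sharp constant governs a finite-sample bound for one-way clustering that needs no factor model.

The results have limits. The upper bounds require $\rho<1$, so they exclude regressors that vary only at the cluster level. The two-way results require many clusters in both dimensions, and they concern a single restriction. The exact limits use symmetric factors and a disturbance covariance that does not depend on the regressors, although Theorem 2 needs neither.

## Appendix A: Proof of Theorem 1

### Proof of part (i)

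Let $x=S^{-1}a$. Since $S-S_g\succeq(1-\epsilon)B$, every omit-one-cluster estimate exists. The normal equations give
$$
\hat\theta-\hat\theta^{(g)}=w_g^\top u-x^\top S_g(\hat\beta^{(g)}-\beta).
$$
Given $X$, the two terms are uncorrelated, and $\operatorname{Var}(\hat\beta^{(g)}\mid X)\preceq\bar\mu(S-S_g)^{-1}$. Hence
$$
0\le\mathrm E\hat V_{G,3}-\operatorname{Var}(\hat\theta)\le\bar\mu\,\Delta,\qquad \Delta=\mathrm E\sum_gx^\top S_g(S-S_g)^{-1}S_gx. \tag{A.1}
$$
The upper bound is an equality when $\Omega=\bar\mu I$. It remains to bound $\Delta$ by the stated multiple of $\mathrm E|w|^2$. We do so conditionally on $\mathcal F$ and then integrate.

Put $f=\mathrm E|w|^2=\mathrm E\,x^\top Sx$ and $f_1=\mathrm E\sum_gx^\top Y_gx$, so that $\mathrm E\,x^\top Bx=f-f_1$. Let
$$
x_g=(S-Y_g)^{-1}a,\qquad d_g=x_g-x=(S-Y_g)^{-1}Y_gx,\qquad \delta=\mathrm E\sum_gd_g^\top(S-Y_g)d_g .
$$
Then $f_1+\delta=\mathrm E\sum_gx_g^\top Y_gx$. This is finite, because $x_g^\top Y_gx=a^\top d_g\le a^\top B^{-1}a$.

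The vector $x_g$ is independent of $Y_g$. The Cauchy–Schwarz inequality, the triangle inequality, and Assumption 1(c) therefore give
$$
f_1+\delta\le\sqrt{f_1}\,\Big(\mathrm E\sum_gx_g^\top\bar Y_gx_g\Big)^{1/2}\le\sqrt{f_1}\,\Big(\sqrt{\lambda(f-f_1)}+\sqrt{\epsilon\lambda\delta}\Big).
$$
In the last step we used $x_g=x+d_g$ and $B\preceq S-Y_g$. Writing $f_1=f(1-\cos\vartheta)/2$ with $\vartheta\in[0,\pi]$, we find
$$
\sqrt{\lambda f_1(f-f_1)}-f_1=\tfrac f2\big(\sqrt\lambda\sin\vartheta+\cos\vartheta-1\big)\le b(\rho)f .
$$
Thus $\delta\le b(\rho)f+\sqrt{\epsilon\lambda f\delta}$, which implies
$$
\sqrt\delta\le\sqrt{b(\rho)f}+\sqrt{\epsilon\lambda f}. \tag{A.2}
$$

Finally, $(1-\epsilon)(S-Y_g)\preceq S-S_g\preceq S-Y_g$, and
$$
\sum_gx^\top B_g(S-Y_g)^{-1}B_gx\le\epsilon\,x^\top Bx.
$$
Since $S_gx=Y_gx+B_gx$, the triangle inequality gives
$$
\sqrt\delta-\sqrt{\epsilon f}\le\sqrt\Delta\le\frac{\sqrt\delta+\sqrt{\epsilon f}}{\sqrt{1-\epsilon}}. \tag{A.3}
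$$
Combining (A.1)–(A.3) proves the result.

### Proof of part (ii)

Take $D$ empty and $|a|=1$. Let $X_g$ stack $G^{-1/2}I_p$ on top of $z_g^\top$, where the $z_g\sim\mathrm N(0,\lambda I/G)$ are independent and $p/G\to1/\rho$. Assumption 1 holds with $B_g=I/G$, $Y_g=z_gz_g^\top$, and $\epsilon=1/G$.

In the notation of Lemma C.1 and its proof, $f=\mathrm E\,a^\top Ra$ and $\delta=\mathrm E\sum_g\omega_g^2\hat q_g$. That proof gives $\mathrm E(\hat q_g-q_g)^2=O(1/G)$ and $\mathrm E\omega_g^4=O(G^{-2})$. By part (b) of the lemma and bounded convergence, $\delta-\pi^\top q\to0$ and $f-a^\top\bar Ra\to0$. The calculation for Theorem 4(v) shows that $\pi^\top q/a^\top\bar Ra\to b(\rho)$. The result follows from (A.1) and (A.3). ∎

## Appendix B: Proof of Theorem 2

Rescale so that $|w|=\|L\|=1$. Then $V\le1$ and $1/V=O_P(1)$.

### Proof of part (i)

Each coefficient of $\zeta$ in $w^\top L\zeta$ is at most $\max_v|w_v|=o_P(1)$ in absolute value. Lyapunov's theorem, applied conditionally on $X$, gives the normal limit.

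Let $\nu_j=M_j^{-(\ell-1)/2}w_j$. By Assumption 3, $|\nu_j|\le O_P(1)|w_j|$ uniformly in $j$. We have $\hat V_{J,\ell}=\zeta^\top Q\zeta$, where
$$
Q=L^\top M\Big(\sum_{j\in J}\nu_j\nu_j^\top\Big)ML .
$$
The $\nu_j$ in this sum have disjoint supports. Hence $\|Q\|\le\max_j|\nu_j|^2=o_P(1)$ and $\operatorname{tr}Q=O_P(1)$. The conditional variance of $\zeta^\top Q\zeta$ is at most a constant times $\operatorname{tr}Q^2\le\|Q\|\operatorname{tr}Q=o_P(1)$.

### Proof of part (ii)

Take $\ell=3$. Since $\Pi_jM\nu_j=w_j$ and $M\nu_j$ is orthogonal to $D$, we can write $M\nu_j=w_j+r_j$, where $r_j$ vanishes on $j$. Moreover, $|r_j|^2=w_j^\top(M_j^{-1}-\Pi_j)w_j$. Uniformly, therefore, $|r_i|=o_P(1)|w_i|$ for intersections and $|r_v|=O_P(1)|w_v|$ for clusters.

Only column shocks link a row to its complement, so that $w_g^\top\Omega r_g=w_g^\top L_HL_H^\top r_g$. By Assumption 2(a),
$$
|L_H^\top w_g|^2=\sum_{i\subset g}|L_H^\top w_i|^2=o_P(1)|w_g|^2 .
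$$
The same argument applies to columns. It follows that
$$
\mathrm E(\hat V_{J,3}\mid X)=\sum_{v\in J}\big(w_v^\top\Omega w_v+r_v^\top\Omega r_v\big)+o_P(1),\qquad J=G,H,
$$
$$
\mathrm E(\hat V_{I,3}\mid X)=\sum_iw_i^\top\Omega w_i+o_P(1).
$$
By inclusion and exclusion, $\sum_vw_v^\top\Omega w_v-\sum_iw_i^\top\Omega w_i=V$. With part (i), this gives
$$
\hat V_3=V+\sum_vr_v^\top\Omega r_v+o_P(1)\ge V+o_P(1).
$$

Row shocks and intersection shocks contribute equally to $\sum_hw_h^\top\Omega w_h$ and $\sum_iw_i^\top\Omega w_i$. Column shocks contribute a nonnegative amount to the first sum and $o_P(1)$ to the second. Thus $\hat V_{H,3}-\hat V_{I,3}\ge o_P(1)$, and likewise for rows. Hence $\hat V_3^{\max}=\hat V_3+o_P(1)$. ∎

## Appendix C: Proof of Theorem 3

Throughout, $c$ is a constant that may change from line to line. Put $\epsilon=\max_k\|C_k\|$. Assumption 4 gives $\epsilon\to0$ and $\sum_k\|C_k\|\le c$. Inequalities between vectors are elementwise. Define the ridge quantities
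$$
R=(I+Z^\top Z)^{-1},\qquad \omega=ZRa,\qquad M^0=I-ZRZ^\top=(I+ZZ^\top)^{-1}.
$$

**Lemma C.1.** *Let the $z_k$ be as in Assumption 4(c), with $\epsilon\to0$ and $\sum_k\|C_k\|\le c$. Let $\chi$ be a nonrandom $K$-vector with bounded elements, and put $\tilde\chi=(I-T)^{-1}\chi$.*

*(a) The system (4) has a unique solution, and $T(1+q)\le q$. Hence $(I-T)^{-1}=\sum_{n\ge0}T^n$ has nonnegative elements and bounded row sums.*

*(b) $\mathrm E\omega_k^4\le c\|C_k\|^2$, $\;a^\top Ra-a^\top\bar Ra\overset P\to0$, and $\sum_k\chi_k\omega_k^2-\pi^\top\chi\overset P\to0$.*

*(c) The differences*
$$
M^0_{kl}-1\{k=l\}s_k\quad\text{and}\quad\big(M^0\operatorname{diag}(\chi)M^0\big)_{kl}-1\{k=l\}s_k^2\tilde\chi_k
$$
*tend to zero in probability, with the probabilities converging uniformly in $k$ and $l$.*

*Proof.* For $x\in[1,\infty)^K$, define
$$
\mathcal G_k(x)=1+\operatorname{tr}\Big\{C_k\Big(I+\sum_lC_l/x_l\Big)^{-1}\Big\}\in[1,1+c_0].
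$$
The derivatives $\partial\log\mathcal G_k/\partial\log x_l$ are nonnegative. Their sum over $l$ is at most $(\mathcal G_k-1)/\mathcal G_k\le c_0/(1+c_0)$. Thus $\mathcal G$ is a contraction in the maximum norm on the logarithmic scale, and $1+q$ is its unique fixed point. At that point, the same calculation gives $T(1+q)\le q\le\{c_0/(1+c_0)\}(1+q)$. This proves (a).

Let $R_k=(R^{-1}-z_kz_k^\top)^{-1}$, which is independent of $z_k$. Put $\hat q_k=z_k^\top R_kz_k$ and $q_k^\circ=\mathrm E\operatorname{tr}(C_kR)$. Then
$$
Rz_k=\frac{R_kz_k}{1+\hat q_k},\qquad R_k-R=\frac{R_kz_kz_k^\top R_k}{1+\hat q_k}.
$$
The first identity gives $|\omega_k|\le|z_k^\top R_ka|$, and hence the bound on $\mathrm E\omega_k^4$. The second gives $0\le\operatorname{tr}\{C_k(R_l-R)\}\le\epsilon$ and $\mathrm E\operatorname{tr}\{C_k(R_l-R)\}\le c\|C_l\|$.

We use the Efron–Stein inequality in the form $\operatorname{Var}(f)\le\sum_l\mathrm E(f-f_l)^2$, where $f_l$ does not depend on $z_l$. It yields
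$$
\operatorname{Var}\{\operatorname{tr}(C_kR)\}\le c\epsilon,\qquad\operatorname{Var}(a^\top Ra)\le\sum_l\mathrm E(z_l^\top R_la)^4\le c\epsilon .
$$
Also, $\operatorname{Var}(\hat q_k\mid R_k)\le c\operatorname{tr}C_k^2\le c\epsilon$. Hence $\mathrm E(\hat q_k-q_k^\circ)^2\le c\epsilon$.

Let $s_k^\circ=1/(1+q_k^\circ)$ and $R^\circ=(I+\sum_ks_k^\circ C_k)^{-1}$. For unit vectors $x_1$ and $x_2$,
$$
x_1^\top(R^\circ-R)x_2=\sum_k\Big(\frac{x_1^\top R_kz_k\,z_k^\top R^\circ x_2}{1+\hat q_k}-s_k^\circ\,x_1^\top RC_kR^\circ x_2\Big).
$$
Replacing $1/(1+\hat q_k)$ by $s_k^\circ$ changes the mean of the $k$th term by at most $c\|C_k\|\sqrt\epsilon$. Replacing $R$ by $R_k$ changes it by at most $c\|C_k\|^2$. After both changes, the mean is zero. Thus $\|\mathrm ER-R^\circ\|\le c\sqrt\epsilon$.

It follows that $1+q^\circ$ is within $c\sqrt\epsilon$ of its image under $\mathcal G$. By contraction, $\max_k|q_k^\circ-q_k|\le c\sqrt\epsilon$, and so $\|\mathrm ER-\bar R\|\le c\sqrt\epsilon$. This proves the claim about $a^\top Ra$. The claim about $M^0_{kl}$ follows from $M^0_{kk}=1/(1+\hat q_k)$ and, for $k\ne l$, $\mathrm E(M^0_{kl})^2\le\mathrm E(z_k^\top R_kz_l)^2\le c\epsilon$.

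The other two claims follow by differentiation. We may assume that $|\chi_k|\le1$. For $|\tau|\le1/2$, apply what we have proved to the vectors $(1+\tau\chi_k)^{1/2}z_k$. With $R(\tau)=\{I+\sum_k(1+\tau\chi_k)z_kz_k^\top\}^{-1}$, this gives
$$
a^\top R(\tau)a-a^\top\bar R(\tau)a\overset P\to0,\qquad z_k^\top R(\tau)z_l-\frac{1\{k=l\}\,q_k(\tau)}{1+(1+\tau\chi_k)q_k(\tau)}\overset P\to0. \tag{C.1}
$$
Here $\bar R(\tau)=(I+\sum_kh_kC_k)^{-1}$, $q_k(\tau)=\operatorname{tr}\{C_k\bar R(\tau)\}$, and $1/h_k=q_k(\tau)+(1+\tau\chi_k)^{-1}$.

Every term in (C.1) has a second derivative in $\tau$ that is bounded by a constant. For the random terms, this holds because $\|R(\tau)^{1/2}Z^\top\|^2\le2$. For the others, it follows from the implicit function theorem. The equations for $q(\tau)$ have bounded first and second derivatives in the maximum norm. Their Jacobian $T(\tau)$ is nonnegative and satisfies
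$$
\sum_lT_{kl}(\tau)/h_l\le q_k(\tau)\le\frac{c_0}{c_0+2/3}\cdot\frac1{h_k},
$$
so $\{I-T(\tau)\}^{-1}$ has bounded row sums. Taking a difference quotient with a small fixed $\tau$ now shows that (C.1) also holds for the first derivatives at zero.

At zero, $h_k'=s_k^2(\chi_k-q_k')$ and $q'=-T(\chi-q')$, so that $\chi-q'=\tilde\chi$. The first statement in (C.1) becomes $\sum_k\chi_k\omega_k^2-\alpha^\top\tilde\chi\overset P\to0$, and $\alpha^\top\tilde\chi=\pi^\top\chi$. The second becomes
$$
\big\{(I-M^0)\operatorname{diag}(\chi)(I-M^0)\big\}_{kl}-1\{k=l\}\big\{s_k^2(\tilde\chi_k-\chi_k)+\chi_k(1-s_k)^2\big\}\overset P\to0 .
$$
Expanding the product and using the result for $M^0_{kl}$ completes the proof. ∎

We now reduce the two-way regression to the ridge quantities. Write $A\approx A'$ if $\|A-A'\|\overset P\to0$, with the maximum taken over any cluster or intersection index. Let $I_v$ select the factors of cluster $v$, and put $F_v=FI_v$ and $Z_v=I_v^\top Z$.

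**Step 1: The design.** Let $P_G$ and $P_H$ project onto the row and column dummies. A unit vector $x$ supported on one column satisfies $|P_Gx|^2\le\max_{g,h}N_{gh}/N_g$, and symmetrically for rows. A vector in the range of $\Pi_v$ is orthogonal to the fixed effects of its own dimension, when these are included. The projection onto the constant is dominated by both $P_G$ and $P_H$. With two-way fixed effects, $(1-\varsigma)P_D\preceq P_G+P_H$. In every case, therefore, $P_D\Pi_j\approx0$.

Loadings of different clusters in the same dimension have disjoint supports. By Assumption 4(b),
$$
\|F\|^2\le2,\qquad \Pi_vF\approx F_vI_v^\top,\qquad \Pi_iF\approx0 .
$$
Let $\Gamma=F^\top M_DF$ and $\Theta=\Gamma-I$. Then $\|\Theta\|\le1$. Since each column of $F$ lies in the range of some $\Pi_v$, the relations above give $\max_k|\Theta e_k|\to0$, where $e_k$ is the $k$th unit vector.

**Step 2: The random matrices.** We use the sub-Gaussian Hoeffding, Bernstein, and Hanson–Wright inequalities, together with the fact that the unit sphere in $\mathbb R^n$ has a $1/4$-net of size at most $9^n$; see Vershynin (2018, Chapters 2, 4, and 6). Put $\eta=\max_{g,h}N_{gh}/N$.

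For unit vectors $x_1$ and $x_2$, the variable $x_1^\top Wx_2$ has squared sub-Gaussian norm at most $c\eta$. The span of $[D\;F]$ has dimension at most $c(G+H)$. A union bound over nets, with Assumption 4(a), gives $P_{[D\,F]}W\approx0$.

For the whole sample or for one cluster, the sum of squares of the corresponding elements of $Wx_2$ is a sum of independent terms, one per intersection. Their sub-exponential norms are at most $cN_{gh}/N$. The sum therefore deviates from its mean by more than $t\le1$ with probability at most $2\exp\{-t^2/(c\eta)\}$. For a cluster, the mean is at most $cN_v/N$, which vanishes uniformly by Assumption 4(a). Another union bound gives $W^\top W\approx I$ and $\Pi_jW\approx0$.

For a unit vector $x$ supported on the row factors, $|Z^\top x|^2$ is a nonnegative quadratic form in the $\xi_k$. Its matrix has trace at most $c_0$ and norm at most $c_0/G$. Hence it exceeds $c_0+t$ with probability at most $2\exp(-Gt/c)$, for $t\ge c_0$. There are at most $mG$ row factors, so a net bounds the row block of $Z$. The column block is treated in the same way, and thus $\|Z\|=O_P(1)$.

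**Step 3: Leverage.** Steps 1 and 2 give
$$
S\approx I+Z^\top\Gamma Z,\qquad F^\top\ddot X\approx\Gamma Z,\qquad \Pi_v\ddot X\approx F_vZ_v,\qquad \Pi_i\ddot X\approx0. \tag{C.2}
$$
In particular, $\|S\|$ and $\|S^{-1}\|$ are $O_P(1)$, and Assumption 3(b) holds. Moreover,
$$
M_v\approx\Pi_v-F_vZ_vS^{-1}Z_v^\top F_v^\top. \tag{C.3}
$$
We have $\Gamma\succeq F^\top M_D\Pi_vM_DF\approx I_vI_v^\top$. With probability tending to one, therefore, $S\succeq\tfrac12I+Z_v^\top Z_v$ for all $v$. On that event, $\|Z_vS^{-1}Z_v^\top\|\le\|Z\|^2/(\tfrac12+\|Z\|^2)$. This proves Assumption 3(a).

**Step 4: The overlap between rows and columns.** Put $\hat\omega=F^\top w$, $\hat M=F^\top MF$, and $R_\Gamma=(I+Z^\top\Gamma Z)^{-1}$. By (C.2),
$$
\hat\omega\approx\Gamma ZR_\Gamma a,\qquad \hat M\approx\Gamma-\Gamma ZR_\Gamma Z^\top\Gamma=(I+\Gamma ZZ^\top)^{-1}\Gamma .
$$
Direct multiplication verifies the identities
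$$
R_\Gamma a-Ra=-R_\Gamma Z^\top\Theta\omega,\qquad (I+\Gamma ZZ^\top)^{-1}\Gamma-M^0=(I+\Gamma ZZ^\top)^{-1}\Theta M^0,
$$
where $\|(I+\Gamma ZZ^\top)^{-1}\|\le1+2\|Z\|^2$.

The law of $Z$ is unchanged when its rows are multiplied by independent random signs. This operation multiplies the elements of $\omega$ by the same signs. It does the same to $M^0e_k$, up to one overall sign. Both vectors have length at most one, so averaging over the signs gives
$$
\max\big\{\mathrm E|\Theta\omega|^2,\ \mathrm E|\Theta M^0e_k|^2\big\}\le\max_l|\Theta e_l|^2\to0 .
$$
Consequently,
$$
|S^{-1}a-Ra|\overset P\to0,\qquad|\hat\omega-\omega|\overset P\to0,\qquad|(\hat M-M^0)e_k|\overset P\to0, \tag{C.4}
$$
with the last probabilities converging uniformly in $k$.

### Proof of part (i)

Lemma C.1(b) gives $\mathrm E\max_k\omega_k^4\le c\epsilon$. By (C.2) and (C.4), $w_v\approx F_vI_v^\top\omega\approx0$. Also, $|w|^2=a^\top S^{-1}a=a^\top\bar Ra+o_P(1)$, and $a^\top\bar Ra\ge1/(1+\lambda)$. Thus Assumption 3(c) holds. Next,
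$$
V=\sigma^2|w|^2+\sum_k\psi_k\hat\omega_k^2=\bar V+o_P(1),
$$
by (C.4) and Lemma C.1(b). Since $\bar V$ is bounded away from zero, Assumption 2 holds with $L=[F\operatorname{diag}(\psi)^{1/2}\;\;\sigma I]$.

### Proof of part (ii)

By Theorem 2(i), it suffices to find the conditional means. With $\nu_j$ as in Appendix B, the $j$th term of (2) has conditional mean
$$
\sigma^2\,w_j^\top M_j^{2-\ell}w_j+\big|\operatorname{diag}(\psi)^{1/2}F^\top M\nu_j\big|^2. \tag{C.5}
$$
For an intersection, $M_i\approx\Pi_i$ and $F^\top M\Pi_i\approx0$. Hence (C.5) equals $\{\sigma^2+o_P(1)\}|w_i|^2$, and the sum over $i$ is $\bar V_{I,\ell}+o_P(1)$.

For a cluster, put $\hat M_v=I_v^\top\hat MI_v$, $\hat\omega_v=I_v^\top\hat\omega$, and $\Pi_v^\perp=\Pi_v-F_vF_v^\top$. By (C.3),
$$
M_v\approx\Pi_v^\perp+F_v\hat M_vF_v^\top .
$$
The same relation holds for any fixed power of $M_v$ and $\hat M_v$, because their inverses are uniformly $O_P(1)$. Each of $F^\top\Pi_v^\perp$, $P_D\Pi_v^\perp$, and $\ddot X^\top\Pi_v^\perp$ is $\approx0$, so $F^\top M\Pi_v^\perp\approx0$. Uniformly in $v$, therefore, (C.5) equals
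$$
\sigma^2|w_v|^2+\hat\omega_v^\top\hat\Phi_v\hat\omega_v+o_P(1)|w_v|^2,
$$
where
$$
\hat\Phi_v=\sigma^2(\hat M_v^{2-\ell}-I)+\hat M_v^{-(\ell-1)/2}\,I_v^\top\hat M\operatorname{diag}(\psi)\hat MI_v\,\hat M_v^{-(\ell-1)/2}.
$$
We have $\max_v\|\hat\Phi_v\|=O_P(1)$. By (C.4), we may replace $\hat\omega$ by $\omega$ in the sum over $v$.

Let $\chi_k=s_k^{3-\ell}\tilde\psi_k+\sigma^2(s_k^{2-\ell}-1)$, which is bounded. Let $\Phi_v$ be the diagonal matrix of the $\chi_k$ for the factors of $v$. By (C.4) and Lemma C.1(c), for every $t>0$,
$$
\max_vP\big(\|\hat\Phi_v-\Phi_v\|>t\big)\to0.
$$
The Cauchy–Schwarz inequality and Lemma C.1(b) then give
$$
\mathrm E\sum_v|I_v^\top\omega|^2\,1\{\|\hat\Phi_v-\Phi_v\|>t\}\le c\sum_k\|C_k\|\cdot\max_vP\big(\|\hat\Phi_v-\Phi_v\|>t\big)^{1/2}\to0 .
$$
Thus we may also replace $\hat\Phi_v$ by $\Phi_v$. Summing over rows, we obtain
$$
\mathrm E(\hat V_{G,\ell}\mid X)=\sigma^2|w|^2+\sum_{\text{row factors }k}\chi_k\omega_k^2+o_P(1)=\bar V_{G,\ell}+o_P(1),
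$$
by Lemma C.1(b). The argument for columns is the same. ∎

## Appendix D: Proof of Theorem 4

If $\lambda=0$, every $\phi_\ell$ equals one, so assume that $\lambda>0$. Write $b=b(\rho)$ and $t_*=b/(1+b)$. Since $4b(1+b)=\lambda$, the quadratic $s^2-(1-t_*)s+t_*/\lambda$ is a perfect square. Hence $s(1-s)\le t_*(s+1/\lambda)$ for all $s$.

Using $s_k^2q_k=s_k(1-s_k)$ and $\sum_kC_k\preceq\lambda I$, we obtain
$$
\sum_ks_k^2q_kC_k\preceq t_*\Big(\sum_ks_kC_k+I\Big)=t_*\bar R^{-1}.
$$
It follows that $Tq\le t_*q$ and $\alpha^\top q\le t_*\,a^\top\bar Ra$. Therefore,
$$
\pi^\top q=\sum_{n\ge0}\alpha^\top T^nq\le b\,a^\top\bar Ra. \tag{D.1}
$$
Since $\tilde\psi-\psi=T\tilde\psi$ and $1/s_k-1=q_k$, equations (6) and (7) give
$$
(\phi_3-1)\bar V=\pi^\top T\tilde\psi+\sigma^2\pi^\top q=\sum_k\pi_k\operatorname{tr}(C_k\Lambda). \tag{D.2}
$$

### Proof of part (i)

Every term in (D.2) is nonnegative. Because $\Lambda\preceq\bar d\,\bar R$, the right-hand side is at most $\bar d\,\pi^\top q$. Now use (D.1) and $\bar V=d(a)\,a^\top\bar Ra$.

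### Proof of part (ii)

Let $C_k=n_k\Sigma$. Then $q$ is proportional to $(n_k)$, and $\alpha$ is proportional to $(s_k^2n_k)$. The matrix $T$ has rank one, with
$$
Tq=tq,\qquad \alpha^\top T=t\alpha^\top,\qquad t=\operatorname{tr}(\Sigma\bar R\Sigma\bar R)\sum_ks_k^2n_k^2 .
$$
Since $Tq\le t_*q$, we have $t\le t_*$. Thus
$$
\pi^\top T\tilde\psi=\frac t{1-t}\,\pi^\top\psi\le b\,\pi^\top\psi. \tag{D.3}
$$
Substituting (D.1) and (D.3) into (D.2) gives $(\phi_3-1)\bar V\le b\bar V$.

### Proof of parts (iii) and (iv)

By Lemma C.1(a), $\sum_k\pi_k$ and $\max_k\tilde\psi_k$ are bounded. Under strong clustering, therefore,
$$
\phi_\ell\bar V=\sum_k\pi_ks_k^{3-\ell}\tilde\psi_k+o(1). \tag{D.4}
$$
If $C_k=0$, then $\pi_k=0$. Otherwise, $\bar R\succeq I/(1+\lambda)$ gives $q_k\ge\kappa_*/(1+\lambda)$. This proves (iii).

If $\max_k\operatorname{tr}C_k\to0$, then $q_k\to0$ and $s_k\to1$ uniformly. Since $T(1+q)\le q$, the row sums of $T$ tend to zero, so $\tilde\psi_k-\psi_k\to0$ uniformly. Part (iv) now follows from (6) and (7).

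### Proof of part (v)

By uniqueness, all the $s_k$ equal one number $s$. Then $\bar R=I/(1+\lambda s)$ and $q_k=\kappa\lambda/(1+\lambda s)$, which gives the stated equation for $s$. Direct substitution yields
$$
t=\frac{\lambda s(1-s)}{1+\lambda s}=\frac{(1-s)^2}\kappa,\qquad \pi^\top q=\frac t{1-t}\,a^\top\bar Ra .
$$
With the equality in (D.3), equation (D.2) gives $\phi_3=1/(1-t)$.

At $\kappa=1/\rho$, the solution is $s=1/(1+\sqrt{1+\lambda})$, and then $t=t_*$ and $\phi_3=1+b$. As $\kappa\to0$ or $\kappa\to\infty$, we have $s\to1$ or $s\to0$, and in both cases $t\to0$. The last claim follows from (D.4). ∎
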